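\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{How short must a short panel be?\\ Sharp growth limits for eigenvalue tests\\ of the number of factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fortin, Gagliardini and Scaillet test for the number of latent factors in a panel of $n$ units and $T$ periods, using critical values derived for fixed $T$. We determine how fast $T$ may grow before these critical values fail. Errors are Gaussian and independent over time, and the number of factors is fixed. For strong factors, independent units with bounded and heterogeneous variances, and $T=o(n/\log^3n)$, the test based on the spread of the small eigenvalues has correct asymptotic size if and only if $T=o(n^{3/5})$. We compute its limiting size on this boundary. Beyond it, the size tends to one with the critical values designed for independent errors, and to zero with the nonparametric ones. With known scale and power-law variances of tail index $\zeta>2$, the critical exponent becomes $\min\{3/5,1-2/\zeta\}$. With bounded variances, strong instruments and $T=O(n)$, the robust instrumental variable test has correct size if and only if $T=o(n)$. Our main tool is a second-order expansion of both extreme eigenvalues of a weighted Wishart matrix.
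\end{abstract}

\section{Introduction}

Every application of a fixed-$T$ method raises the question of how large $T$ may be. The literature on the number of latent factors covers two polar cases. One strand lets both dimensions of the panel diverge (Bai and Ng (2002), Onatski (2009, 2010)). The other holds $T$ fixed (Zaffaroni (2019), Fortin, Gagliardini and Scaillet (2022, 2024)). Fortin, Gagliardini and Scaillet (2022, henceforth FGS) compare the spread $\mathscr S(k)$ of the $T-k$ smallest eigenvalues of a second-moment matrix with the spread of a Gaussian matrix. They also propose a statistic $\mathscr T(k)$ based on instruments. They note that their perturbation theorem allows for growing $T$, and they link their limits heuristically to the Tracy-Widom law. The admissible growth of $T$ is left open.

Random matrix theory offers two benchmarks. A standardized white Wishart matrix approaches the Gaussian Orthogonal Ensemble (GOE) in total variation exactly when $T=o(n^{1/3})$ (Jiang and Li (2015), Bubeck, Ding, Eldan and R\'acz (2016)). Ch\'etelat and Wells (2019) find further transitions for refined approximations in that distance, one of them at $n^{3/5}$. At the edge of the spectrum, Tracy-Widom limits hold for white Wishart matrices, also with dimensions of different orders (Johnstone (2001), El Karoui (2003)). For dimensions of the same order, they hold with general weights (Lee and Schnelli (2016), Fan and Johnstone (2022)). El Karoui and Purdom (2019) and Ding, Hu and Xie (2026) study the bootstrap of extreme eigenvalues in high dimension. These results do not give the size of the FGS tests, which involves both edges, unequal weights, a vanishing ratio $T/n$ and estimated factors.

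This paper finds the limits of the FGS tests under Gaussian errors, the leading design in their simulations. Each end of the noise spectrum is displaced from its GOE position by a relative amount of order $\sqrt{T/n}$. The two displacements are equal, so they cancel in $\mathscr S(k)$. The next term moves the two ends apart by $2\Delta T/n$, where $\Delta\ge0$ measures the cross-sectional dispersion of the error variances. The ends fluctuate on the scale $T^{-2/3}$. Hence the size depends on $\Delta T^{5/3}/n$, and heteroskedasticity limits the test to $T=o(n^{3/5})$.

With known scale, we prove this for any cross-sectional covariance matrix without dominant eigenvalues, and the factors may be weak. With strong factors and bounded variances, we prove it for two feasible versions of the test, which fail in opposite directions. No choice of nonrandom critical values based on the fixed-$T$ limit can remove the barrier. An estimated correction restores the size for $T=o(n^{9/13})$.

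Section 2 sets up the model and Section 3 recalls the tests. Section 4 states the eigenvalue expansion and derives the size of the tests based on $\mathscr S(k)$. Section 5 treats heavy-tailed variances, and Section 6 treats $\mathscr T(k)$. Section 7 compares our formulas with the simulations of FGS, and Section 8 concludes. Each proposition is proved by the derivation that precedes it. The expansion is proved in the Appendix.

\section{The testing problem with growing $T$}

We observe the $T\times n$ matrix
\[
Y=F\beta'+\E,
\]
with columns $y_i=F\beta_i+\varepsilon_i$. The $T\times k$ matrix $F$ and the $n\times k$ matrix $\beta$ are nonrandom, with $F'F/T=I_k$. Let $\tilde\Sigma_\beta=\beta'\beta/n$ and $d=T-k$. Throughout, $k$ is fixed and $T=T_n\to\infty$ as $n\to\infty$. By size we mean the rejection probability along the given sequence of $k$-factor models.

\begin{assumption}\label{a1}
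The rows of $\E$ are independent $N(0,\Sigma)$ vectors, with $\Sigma\ne0$.
\end{assumption}

The errors are therefore spherical in the time dimension, as FGS require. Put
\[
\mu_j=\frac1n\Tr\Sigma^j,\qquad q=\mu_2,\qquad
\Delta_n=\frac{\mu_4}{\mu_2^2}-\frac{\mu_3^2}{\mu_2^3}.
\]
By the Cauchy-Schwarz inequality $\Delta_n\ge0$, with equality exactly when the nonzero eigenvalues of $\Sigma$ coincide.

We write $\delta_j(\cdot)$ for the $j$th largest eigenvalue, and $\spr(\cdot)$ for the largest minus the smallest eigenvalue. The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. The projection on the range of $A$ is $P_A$, and $M_A=I-P_A$. The letters $c,C$ denote positive constants, and w.p.a.\ 1 means with probability approaching one. A GOE($d$) matrix is symmetric, with independent $N(0,2)$ entries on the diagonal and $N(0,1)$ entries above it.

\begin{assumption}\label{a2}
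We have $\rho_n\log T\to0$, where
\[
\rho_n=\sqrt{\frac{T}{nq}}\,\|\Sigma\|+\sqrt{\frac{q}{nT}}\,\frac1{\delta_k(\tilde\Sigma_\beta)},
\]
and the second term is omitted if $k=0$.
\end{assumption}

Suppose the eigenvalues of $\Sigma$ lie in $[c,C]$. Then the first term requires $T\log^2T=o(n)$. The second allows $\delta_k(\tilde\Sigma_\beta)\ge cn^{-1/2}$, which covers the strong, semi-strong and weak factors of FGS. For feasible statistics we use the next assumption.

\begin{assumption}\label{a3}
We have $\Sigma=\diag(\sigma_i^2)$ with $c\le\sigma_i^2\le C$, and $\mu_2,\mu_3,\mu_4$ converge. Moreover, $\delta_k(\tilde\Sigma_\beta)\ge c$ and $\frac1n\sum_i\|\beta_i\|^8\le C$.
\end{assumption}

We use the Hanson-Wright inequality (Rudelson and Vershynin (2013)). For $\xi\sim N(0,I_n)$, symmetric $A$ and $t>0$,
\begin{equation}\label{hw}
P\big[\,|\xi'A\xi-\Tr A|>C(\sqrt t\,\|A\|_F+t\|A\|)\,\big]\le2e^{-t}.
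\end{equation}
Let $G$ be a $d\times n$ matrix of independent $N(0,1)$ variables. A union bound over a $1/4$-net of the unit sphere with at most $9^d$ points gives
\begin{equation}\label{net}
\|GAG'-(\Tr A)I_d\|=O_p\big(\sqrt d\,\|A\|_F+d\|A\|\big).
\end{equation}

\section{Test statistics and fixed-$T$ critical values}

The nominal level is $\alpha\in(0,1)$. Simulated critical values are taken to be exact $(1-\alpha)$-quantiles given the data.

\subsection{The statistic based on the eigenvalue spread}

Let $\hat V_y=YY'/n$ and $\mathscr S(k)=\delta_{k+1}(\hat V_y)-\delta_T(\hat V_y)$. The \emph{test with known scale} rejects when $\sqrt{n/q}\,\mathscr S(k)$ exceeds the $(1-\alpha)$-quantile of the spread of a GOE($d$) matrix.

For feasible versions, let $\hat F$ collect the first $k$ eigenvectors of $\hat V_y$. Let the orthonormal columns of $Q$ and $\hat Q$ span the ranges of $M_F$ and $M_{\hat F}$. The residuals $\hat\varepsilon_i$ are the columns of $\hat\E=M_{\hat F}Y$. We study procedures i) and iii) in Section 4.3.2 of FGS.

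The procedure for independent errors obtains $(\hat\eta,\hat q)$ from
\begin{equation}\label{system}
\frac1n\sum_i\|\hat\varepsilon_i\|^4=(\hat\eta-2\hat q)\hat a+\hat q\,d(d+2),\qquad
\frac1n\sum_{i,t}\hat\varepsilon_{i,t}^4=(\hat\eta-2\hat q)\hat b+3\hat q\hat a,
\end{equation}
where $\hat a=\sum_t(M_{\hat F})_{tt}^2$ and $\hat b=\sum_{t,s}(M_{\hat F})_{ts}^4$. Its critical value $\hat c_{\rm ind}$ for $\sqrt n\mathscr S(k)$ is the quantile of $\spr(\hat Q'Z\hat Q)$. Here $Z$ is symmetric, with independent $N(0,\hat\eta)$ entries on the diagonal and $N(0,\hat q)$ entries above it.

The nonparametric procedure draws a centered Gaussian matrix whose covariance is the empirical second moment of the matrices $\hat Q'\hat\varepsilon_i\hat\varepsilon_i'\hat Q-\|\hat\varepsilon_i\|^2I_d/d$. Multiples of $I_d$ do not affect the spread. Its critical value $\hat c_{\rm np}$ is thus the quantile of
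\begin{equation}\label{boot}
n^{-1/2}\spr\big(\hat Q'\hat\E\,\Omega\,\hat\E'\hat Q\big),\qquad \Omega=\diag(\omega_i),
\end{equation}
where the $\omega_i$ are i.i.d.\ $N(0,1)$ and independent of the data.

\subsection{The statistic based on instruments}

Let $z_i\in\mathbb R^K$ be instruments, with $K>k$ fixed. Put $\hat\Xi=\frac1n\sum_iy_iz_i'$, $\hat V_\xi=\hat\Xi'\hat\Xi/T$ and $\mathscr T(k)=\sum_{j>k}\delta_j(\hat V_\xi)$. Let $\hat\Gamma$ collect the first $k$ eigenvectors of $\hat V_\xi$. For this test the residuals $\hat\varepsilon_i=M_{\hat F}y_i$ use $\hat F=\hat\Xi\hat\Gamma$. The \emph{robust test} in Section 4.2.2 of FGS compares $nT\mathscr T(k)$ with the quantile of $\sum_j\delta_j(\hat\Lambda)\chi_j^2(1)$, where the chi-square variables are independent and
\[
\hat\Lambda=\frac1n\sum_i(\hat\varepsilon_i\otimes M_{\hat\Gamma}z_i)(\hat\varepsilon_i\otimes M_{\hat\Gamma}z_i)'.
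\]

\section{Asymptotic size of the tests based on $\mathscr S(k)$}

\subsection{Expansion of the extreme eigenvalues via tridiagonalization}

We begin with a result on matrices. It allows for weights of both signs, which we need for the estimated factors and for (\ref{boot}).

\begin{theorem}\label{main}
Let $G$ be a $d\times n$ matrix of independent $N(0,1)$ variables, and let $B$ be a nonrandom symmetric $n\times n$ matrix with $\Tr B^2=d$. Put
\[
H(B)=\frac{GBG'-(\Tr B)I_d}{d},\quad \rho=\|B\|,\quad \kappa=\frac{\Tr B^3}{d},\quad v=\frac{\Tr B^4}{d}-\kappa^2.
\]
Suppose $d\to\infty$ and $\rho\log d\to0$. Then, on an enlarged probability space,
\begin{align*}
\delta_1(H(B))&=\kappa+2+v+d^{-2/3}W_++O_p(\rho v),\\
\delta_d(H(B))&=\kappa-2-v-d^{-2/3}W_-+O_p(\rho v),
\end{align*}
where $(W_+,W_-)$ converges in law to a pair of independent Tracy-Widom variables of type 1.
\end{theorem}

The locations $\kappa\pm(2+v)$ are those suggested by expanding the support formula of Silverstein and Choi (1995). The theorem shows that the eigenvalues follow them at the scale $d^{-2/3}$, with a remainder proportional to $v$, however slowly $d$ grows.

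Let $\mathcal G$ be the cdf of the sum of two independent Tracy-Widom variables of type 1. It is continuous and strictly increasing. Define
\[
g_\alpha=\mathcal G^{-1}(1-\alpha),\qquad \pi(x)=1-\mathcal G(g_\alpha-x).
\]
The function $\pi$ increases strictly from $\pi(-\infty)=0$ through $\pi(0)=\alpha$ to $\pi(\infty)=1$. Step 6 of the Appendix shows that a GOE($d$) matrix $Z$ satisfies
\begin{equation}\label{goe}
d^{2/3}\big(\spr(Z)/\sqrt d-4\big)\Rightarrow\mathcal G.
\end{equation}

\subsection{Asymptotic characterization}

Let Assumptions \ref{a1} and \ref{a2} hold. Put $s=\sqrt{ndq}$ and $B=d\Sigma/s$. Then $\Tr B^2=d$, $\|B\|\le\rho_n$ and $v=\Delta_nd/n$. We can write
\[
Y_1:=F'Y/\sqrt T=\sqrt T\beta'+G_1\Sigma^{1/2},\qquad Q'Y=G\Sigma^{1/2},
\]
with independent standard Gaussian matrices $G_1$ and $G$. Let $X$ represent $(YY'-(\Tr\Sigma)I_T)/s$ in the basis $[F/\sqrt T:Q]$. Its blocks are
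\[
X_{11}=\frac{Y_1Y_1'-(\Tr\Sigma)I_k}{s},\qquad X_{21}=\frac{G\Sigma^{1/2}Y_1'}{s},\qquad X_{22}=H(B),
\]
and $\sqrt{n/(qd)}\,\mathscr S(k)=\delta_{k+1}(X)-\delta_T(X)$. We show that the first $k$ rows and columns can be dropped.

Let $\Theta=T\beta'\beta/s$, so that $\delta_k(\Theta)\ge1/\rho_n$. The entries of $\Theta^{-1/2}\sqrt T\beta'\Sigma^{1/2}G_1'/s$ and of $(G_1\Sigma G_1'-(\Tr\Sigma)I_k)/s$ are centered, with variances at most $\rho_n/d$ and $2/d$. Hence $X_{11}=\Theta^{1/2}(I_k+o_p(1))\Theta^{1/2}$. When $X_{11}$ is positive definite,
\[
X\succeq\begin{pmatrix}X_{11}/2&0\\0&X^-\end{pmatrix},\qquad X^-:=X_{22}-2X_{21}X_{11}^{-1}X_{12}.
\]
By (\ref{net}) we have $\|X_{22}\|=O_p(1)$, while $\delta_k(X_{11})$ diverges. Together with Cauchy interlacing, this gives, w.p.a.\ 1,
\begin{equation}\label{sandwich}
\delta_j(X^-)\le\delta_{k+j}(X)\le\delta_j(X_{22}),\qquad j=1,\dots,d.
\end{equation}

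Now $X^-=X_{22}-GRG'/d$, where $R=2ds^{-2}\Sigma^{1/2}Y_1'X_{11}^{-1}Y_1\Sigma^{1/2}$ has rank at most $k$ and is independent of $G$. From
\[
Y_1\Sigma Y_1'\preceq2s\|\Sigma\|\Theta+2G_1\Sigma^2G_1',\qquad \|G_1\Sigma^2G_1'\|=O_p(nq),
\]
we get $\|R\|=O_p(\rho_n)$. The matrix $(B-R)^j-B^j$ has rank at most $jk$, so $\Tr(B-R)^j=\Tr B^j+o_p(1)$ for $j\le4$. Apply Theorem \ref{main} conditionally on $Y_1$ to the matrix $B-R$, normalized by a factor $1+o_p(1/d)$. The constants $\kappa$ and $v$ change by $o_p(1/d)$. Thus $X^-$ and $X_{22}$ both satisfy the expansions of the theorem with the same $\kappa$ and $v$ and with remainder $O_p(\rho_nv)$, each with its own $W_\pm$.

Let $j\in\{1,d\}$. Along subsequences there are two cases. If $\rho_nvd^{2/3}$ is bounded away from zero, the two bounds in (\ref{sandwich}) differ by $O_p(\rho_nv)$. If it tends to zero, the two bounds, centered and multiplied by $d^{2/3}$, are variables $A_n\le A_n'$ with a common limit law. Then $E[\arctan A_n'-\arctan A_n]\to0$, and tightness gives $A_n'-A_n=o_p(1)$. In both cases $\delta_{k+j}(X)=\delta_j(X_{22})+O_p(\rho_nv)+o_p(d^{-2/3})$. The term $\kappa$ cancels in the spread, and comparison with (\ref{goe}) proves the next result.

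\begin{proposition}\label{p1}
Under Assumptions \ref{a1} and \ref{a2},
\begin{equation}\label{expS}
\sqrt{\frac{n}{qd}}\,\mathscr S(k)=4+\frac{2\Delta_nd}{n}\big(1+O_p(\rho_n)\big)+d^{-2/3}W_n,\qquad W_n\Rightarrow\mathcal G.
\end{equation}
If $\Delta_nT^{5/3}/n\to x\in[0,\infty]$, the size of the test with known scale tends to $\pi(2x)$. In particular, it tends to $\alpha$ if and only if $\Delta_nT^{5/3}/n\to0$.
\end{proposition}

For $\Sigma=\sigma^2I_n$ the test is thus valid in the whole range of Assumption \ref{a2}. The barrier at $n^{3/5}$ comes from heteroskedasticity or cross-sectional correlation.

The fixed-$T$ limit depends on $\Sigma$ only through $q$, so it cannot detect $\Delta_n$. For an explicit example, let $n$ be a multiple of four and $\Sigma$ diagonal. Let the variances cycle through $1,5,8,12$ in a first design and through $2,3,10,11$ in a second. Both designs have $4\mu_1=26$, $4\mu_2=234$ and $4\mu_3=2366$, whereas $4\mu_4$ equals $25458$ and $24738$. If $T^{5/3}/n\to\infty$, the right side of (\ref{expS}) is $4+(2\Delta_n+o_p(1))d/n$, with two different constants $\Delta_n$. We obtain the next result.

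\begin{corollary}
Let Assumptions \ref{a1} and \ref{a2} hold in these two designs, and let $T^{5/3}/n\to\infty$. For any common nonrandom critical values for $\mathscr S(k)$, the sizes $\alpha_{1,n}$ and $\alpha_{2,n}$ satisfy $\min\{1-\alpha_{1,n},\alpha_{2,n}\}\to0$. Hence no critical value that depends only on $(n,T,k,\mu_1,\mu_2,\mu_3)$ gives asymptotic size $\alpha$ in both.
\end{corollary}

\subsection{Feasible statistics}

Let Assumptions \ref{a1} and \ref{a3} hold with $T=o(n/\log^3n)$. Then Assumption \ref{a2} holds with $\rho_n=O(\sqrt{T/n})$. Define
\[
\Delta=\lim\Delta_n,\qquad \Delta^*=\lim3\mu_4/\mu_2^2,
\]
and note that $\Delta^*-\Delta\ge2$.

We first expand the residuals. Let $S=YP_\beta=F\beta'+\E P_\beta$, so that $YY'=SS'+\E M_\beta\E'$. Since $\|\E P_\beta\|=O_p(\sqrt T)$, the matrix $S$ has rank $k$ and its nonzero singular values exceed $c\sqrt{nT}$, w.p.a.\ 1. By (\ref{net}), $\|\E M_\beta\E'-tI_T\|=O_p(\sqrt{nT})$ for $t=\Tr(\Sigma M_\beta)$. Weyl's inequality then gives $\|M_{\hat F}(YY'-tI_T)\|=O_p(\sqrt{nT})$. Hence $\|M_{\hat F}SS'\|=O_p(\sqrt{nT})$ and $\|M_{\hat F}S\|=O_p(1)$. It follows that $\|M_{\hat F}F\beta'\|=O_p(\sqrt T)$, so $\|M_{\hat F}-M_F\|_F=O_p(n^{-1/2})$. Since $\hat\E=M_{\hat F}\E M_\beta+M_{\hat F}S$ and $\|\E\|=O_p(\sqrt n)$,
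\begin{equation}\label{resid}
\|\hat\E-M_F\E M_\beta\|_F=O_p(1).
\end{equation}
Column $i$ of $\E P_\beta$ has independent Gaussian entries of variance at most $C\|\beta_i\|^2/n$. Therefore
\begin{equation}\label{residp}
\Big(\frac1n\sum_i\|\hat\varepsilon_i-M_F\varepsilon_i\|^p\Big)^{1/p}=O_p\big(\sqrt{T/n}+n^{-1/p}\big),\qquad p=4,8.
\end{equation}

\medskip\noindent\textit{i) Critical values for independent errors}\medskip

By Chebyshev's inequality, $\frac1n\sum_i\|M_F\varepsilon_i\|^4$ and $\frac1n\sum_{i,t}\varepsilon_{i,t}^4$ equal $qd(d+2)$ and $3qT$, up to relative errors $O_p((nT)^{-1/2})$. Also $\frac1n\sum_i\|P_F\varepsilon_i\|^4=O_p(1)$. By (\ref{residp}) and Minkowski's inequality, the left sides in (\ref{system}) are
\[
qd(d+2)\big(1+O_p(n^{-1/2}+T^{-1})\big)\quad\text{and}\quad 3qT\big(1+O_p(T^{-1/4})\big).
\]
Both $\hat a$ and $\hat b$ lie in $[T-4k,T]$. Solving (\ref{system}) gives $\hat q=q+O_p(n^{-1/2}+T^{-1})$ and $\hat\eta-2\hat q=O_p(T^{-1/4})$.

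We can generate $Z$ by rescaling the diagonal of $\sqrt{\hat q}Z_0$, where $Z_0$ is GOE($T$). Then $\|Z-\sqrt{\hat q}Z_0\|/\sqrt d=O_p(T^{-3/4}\sqrt{\log T})=o_p(d^{-2/3})$. Given the data, $\hat Q'Z_0\hat Q$ is GOE($d$). Thus (\ref{goe}) yields
\begin{equation}\label{cind}
\hat c_{\rm ind}/\sqrt{qd}=4+d^{-2/3}g_\alpha+o_p(d^{-2/3})+O_p(n^{-1/2}).
\end{equation}
Since $d^{-2/3}+d/n\ge n^{-2/5}$, any error of order $\sqrt{\log n/n}$ is $o(d^{-2/3}+d/n)$.

\medskip\noindent\textit{ii) Nonparametric critical values}\medskip

The spread in (\ref{boot}) does not depend on the basis $\hat Q$. We choose it with $\|\hat Q-Q\|_F=O_p(n^{-1/2})$. By (\ref{resid}), $\hat Q'\hat\E=N+\tilde N$, where $N=G\Sigma^{1/2}M_\beta$ and $\|\tilde N\|_F=O_p(1)$. The columns of $N$ satisfy $E\max_i\|N_i\|^2\le C(d+\log n)$. With $E_\omega$ the expectation over the multipliers,
\[
E_\omega\|N\Omega\tilde N'\|_F^2=\sum_i\|N_i\|^2\|\tilde N_i\|^2=O_p(d+\log n),\qquad E_\omega\|\tilde N\Omega\tilde N'\|_F^2=O_p(1).
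\]
So the variable (\ref{boot}) divided by $\sqrt{qd}$ equals $V+O_p(\sqrt{\log n/n})$, where
\[
V=\spr(GAG')/\sqrt{ndq},\qquad A=\Sigma^{1/2}M_\beta\Omega M_\beta\Sigma^{1/2}.
\]
The matrices $A$ and $\Sigma\Omega$ have norms $O_p(\sqrt{\log n})$, and their difference has rank at most $2k$. Hence $\Tr A^j/n=\mu_jE[\omega_1^j]+O_p(n^{-1/2})$ for $j=2,3,4$. Theorem \ref{main}, applied conditionally on $\Omega$ to $\sqrt dA/\|A\|_F$, gives
\begin{equation}\label{annealed}
V=4+2\Delta^*d/n+d^{-2/3}W_n^*+o_p(d^{-2/3}+d/n),\qquad W_n^*\Rightarrow\mathcal G.
\end{equation}

This holds under the joint law of $(G,\Omega)$, whereas we need the quantile given $G$. If $T^{5/3}/n\to\infty$, then $V=4+(2\Delta^*+o_p(1))d/n$. By Markov's inequality the conditional quantile has the same form.

If $T=O(n^{3/5})$, take a bounded smooth function $\varphi$ with $|\varphi'|\le1$, and put $h(G)=E_\omega\varphi(d^{2/3}(V-4))$. The extreme eigenvalues of $GAG'$ are almost surely simple. Let $\phi_+$ and $\phi_-$ be their unit eigenvectors, and let $\Pi=\varphi'(d^{2/3}(V-4))(\phi_+\phi_+'-\phi_-\phi_-')$. Then
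\[
\nabla h=\frac{2d^{2/3}}{\sqrt{ndq}}\,E_\omega[\Pi N\Omega]\,M_\beta\Sigma^{1/2}.
\]
Column $i$ of $E_\omega[\Pi N\Omega]$ is $E_\omega[\omega_i\Pi]N_i$. The $\omega_i$ are orthonormal, so Bessel's inequality gives $\sum_i\|E_\omega[\omega_i\Pi]\|_F^2\le E_\omega\|\Pi\|_F^2\le2$. By the Gaussian Poincar\'e inequality,
\[
\mathrm{Var}\,h(G)\le E\|\nabla h\|_F^2\le Cd^{1/3}(d+\log n)/n\to0.
\]
Hence, along subsequences on which $T^{5/3}/n$ converges, the conditional law of $d^{2/3}(V-4)$ converges in probability to the limit given by (\ref{annealed}). In both regimes,
\begin{equation}\label{cnp}
\hat c_{\rm np}/\sqrt{qd}=4+2\Delta^*d/n+d^{-2/3}g_\alpha+o_p(d^{-2/3}+d/n).
\end{equation}

\medskip\noindent\textit{iii) A corrected critical value}\medskip

Compute $\hat\Delta$ like $\Delta_n$, from the variances $\hat\sigma_i^2=\|\hat\varepsilon_i\|^2/d$, and put
\[
\hat c_{\rm cor}=\Big(1+\frac{\hat\Delta d}{2n}\Big)\hat c_{\rm ind}.
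\]
By (\ref{residp}) and the moments of the chi distribution, $(\frac1n\sum_i|\hat\sigma_i-\sigma_i|^8)^{1/8}=O_p(T^{-1/2})$. Thus $\hat\Delta=\Delta_n+O_p(T^{-1/2})$. The correction removes the term $2\Delta_nd/n$ from the comparison of (\ref{expS}) with (\ref{cind}). The remaining errors are of orders $(T/n)^{3/2}$, $n^{-1/2}$ and $T^{1/2}/n$. All three are $o(T^{-2/3})$ when $T=o(n^{9/13})$.

Comparing (\ref{expS}) with the three critical values proves our main result on feasible tests.

\begin{proposition}\label{p2}
Let Assumptions \ref{a1} and \ref{a3} hold, with $T=o(n/\log^3n)$ and $T^{5/3}/n\to\tau\in[0,\infty]$.
\begin{itemize}
\item[(a)] If $\Delta>0$ or $\tau<\infty$, the size of the test with $\hat c_{\rm ind}$ tends to $\pi(2\Delta\tau)$.
\item[(b)] The size of the test with $\hat c_{\rm np}$ tends to $\pi(-2(\Delta^*-\Delta)\tau)$.
\item[(c)] If $T=o(n^{9/13})$, the size of the test with $\hat c_{\rm cor}$ tends to $\alpha$.
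\end{itemize}
\end{proposition}

When $\Delta>0$, both FGS procedures therefore have asymptotic size $\alpha$ if and only if $T=o(n^{3/5})$. For $\tau=\infty$, the size of the first tends to one and that of the second to zero. The second fails even with equal variances.

\section{Heavy-tailed variances}

For fixed $T$ and diagonal $\Sigma$, the Gaussian limit of FGS holds as soon as $\mu_1$ and $\mu_2$ have positive limits and $\max_i\sigma_i^4/n\to0$. These conditions allow a few very volatile units. We now show that such units shorten the admissible length of the panel.

Use the notation of Section 4.2, with $B=\diag(b_i)$ and $b_i=\sqrt{d/(nq)}\,\sigma_i^2$. Suppose that $b_1,\dots,b_{k+1}$ diverge and are of the same order. With $G_{\cdot i}$ the columns of $G$, write
\[
X_{22}=\frac1d\sum_{i\le k+1}b_i(G_{\cdot i}G_{\cdot i}'-I_d)+\tilde X.
\]
Restrict this quadratic form to the span of the first $k+1$ columns. There the first term is at least $(1-o_p(1))\min_{i\le k+1}b_i$. The matrix $\tilde X$ is independent of the span, so its restriction has centered entries of variance at most $2/d$. Hence $\delta_{k+1}(X)\ge\delta_{k+1}(X_{22})$ diverges, while $\delta_T(X)\le(X_{22})_{11}=o_p(1)$. By (\ref{goe}), the size of the test with known scale tends to one.

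This argument applies when $\sigma_i^4=n/\sqrt T$ for $i\le k+1$ and $\sigma_i=1$ otherwise, because then $b_i$ is of order $T^{1/4}$ for $i\le k+1$.

Next take $\sigma_i^2=(n/i)^{1/\zeta}$ with $\zeta>2$, and $T=\lfloor n^a\rfloor$. Then $q\to\zeta/(\zeta-2)$, and $b_1,\dots,b_{k+1}$ are of order $n^{(a-1+2/\zeta)/2}$. The same argument applies when $a>1-2/\zeta$. When $a<1-2/\zeta$, Assumption \ref{a2} holds for strong factors and we use Proposition \ref{p1}. If $\zeta>4$, then $\Delta_n$ has a finite positive limit. If $\zeta\le4$, then $\mu_4=O(n^{4/\zeta-1}\log n)$, so $\Delta_nT^{5/3}/n=O(\rho_n^4T^{-1/3}\log n)\to0$. We have proved the following.

\begin{proposition}\label{p3}
Let Assumption \ref{a1} hold with diagonal $\Sigma$, let $\delta_k(\tilde\Sigma_\beta)\ge c$, and consider the test with known scale.
\begin{itemize}
\item[(a)] For every sequence $T\to\infty$ with $T\le n$, there are variances with $\mu_1\to1$, $\mu_2\to1$ and $\max_i\sigma_i^4/n\to0$ for which the size tends to one.
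\item[(b)] Let $\sigma_i^2=(n/i)^{1/\zeta}$ with $\zeta>2$, and let $T=\lfloor n^a\rfloor$ with $0<a<1$ and $a\ne1-2/\zeta$. Put $a^*=\min\{3/5,1-2/\zeta\}$. The size tends to $\alpha$ if $a<a^*$, and to one if $a>a^*$.
\end{itemize}
\end{proposition}

Thus the conditions that suffice for fixed $T$ guarantee no rate of growth at all. In the power-law family, the exponent $3/5$ is reached exactly when $\zeta\ge5$.

\section{Asymptotic size of the test based on $\mathscr T(k)$}

Let $\Gamma=\frac1n\sum_iz_i\beta_i'$, $w_i=\sigma_iM_\Gamma z_i$ and $S_w=\frac1n\sum_iw_iw_i'$.

\begin{assumption}\label{a4}
The instruments are nonrandom, with $\frac1n\sum_i\|z_i\|^8\le C$, $\delta_k(\Gamma'\Gamma)\ge c$ and $\Tr S_w^2\ge c$. The ratio $\frac1n\sum_i\|w_i\|^4/\Tr S_w^2$ has a limit $\psi$.
\end{assumption}

We have $\psi\ge1$, because $\Tr S_w^2\le(\Tr S_w)^2\le\frac1n\sum_i\|w_i\|^4$. Let Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold, with $T/n\to\gamma<\infty$.

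Put $U=n^{-1/2}\sum_i\varepsilon_iz_i'$, so that $\hat\Xi=F\Gamma'+U/\sqrt n$. Since $\|F'U\|$ and $\|U\|$ are $O_p(\sqrt T)$, the matrix $\hat\Psi=\hat V_\xi-\Gamma\Gamma'$ is $O_p((nT)^{-1/2})$. In the fixed dimension $K$, Theorem 1 of FGS gives $\mathscr T(k)=\Tr(M_\Gamma\hat\Psi)+O_p(\|\hat\Psi\|^2)$. Thus $nT\mathscr T(k)=\|UM_\Gamma\|_F^2+O_p(1)$. The rows of $UM_\Gamma$ are i.i.d.\ $N(0,S_w)$, so
\begin{equation}\label{ivclt}
\frac{nT\mathscr T(k)-T\Tr S_w}{\sqrt{2T\Tr S_w^2}}\Rightarrow N(0,1).
\end{equation}

For the critical value we need the trace and two norms of $\hat\Lambda$. Perturbation of the spectral projection gives $\|M_{\hat\Gamma}-M_\Gamma\|=O_p((nT)^{-1/2})$. From $\hat F=F\Gamma'\hat\Gamma+U\hat\Gamma/\sqrt n$ we get $\|M_{\hat F}F\|=O_p(\sqrt{T/n})$ and $\|P_{\hat F}-P_F\|=O_p(n^{-1/2})$. Hence
\begin{equation}\label{ivres}
\frac1n\sum_i\|z_i\|^2\big(\|P_{\hat F}\varepsilon_i\|^2+\|M_{\hat F}F\beta_i\|^2\big)=O_p(1).
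\end{equation}
Replacing $M_{\hat\Gamma}$ by $M_\Gamma$ changes $\Tr\hat\Lambda$ by $O_p(1)$. Moreover,
\[
\|\hat\varepsilon_i\|^2=\|\varepsilon_i\|^2-\|P_{\hat F}\varepsilon_i\|^2+2\varepsilon_i'M_{\hat F}F\beta_i+\|M_{\hat F}F\beta_i\|^2.
\]
The first term contributes $T\Tr S_w+O_p(1)$ to the trace. The cross term contributes $O_p(1)$, because $\|\frac1n\sum_i\|M_\Gamma z_i\|^2\beta_i\varepsilon_i'\|_F=O_p(\sqrt{T/n})$. With (\ref{ivres}), we get $\Tr\hat\Lambda=T\Tr S_w+O_p(1)$.

Let $\bar\varepsilon_i=\varepsilon_i/\sigma_i$. Let $\mathcal X$ and $\hat{\mathcal X}$ have columns $\bar\varepsilon_i\otimes w_i/\sqrt n$ and $\hat\varepsilon_i\otimes M_{\hat\Gamma}z_i/\sqrt n$. Then $\hat\Lambda=\hat{\mathcal X}\hat{\mathcal X}'$, and (\ref{ivres}) gives $\|\hat{\mathcal X}-\mathcal X\|_F=O_p(1)$. Next,
\[
\Lambda:=\mathcal X\mathcal X'\preceq\Big(\frac1n\sum_i\|w_i\|^2\bar\varepsilon_i\bar\varepsilon_i'\Big)\otimes I_K .
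\]
Since $\max_i\|w_i\|^2=O(n^{1/4})$, bound (\ref{net}) gives $\|\Lambda\|=O_p(1+Tn^{-3/4})=o_p(\sqrt T)$. It follows that
\[
\|\hat\Lambda-\Lambda\|_F\le(\|\hat{\mathcal X}\|+\|\mathcal X\|)\,\|\hat{\mathcal X}-\mathcal X\|_F=o_p(\sqrt T).
\]

Finally, $\|\Lambda\|_F^2=n^{-2}\sum_{i,j}(\bar\varepsilon_i'\bar\varepsilon_j)^2(w_i'w_j)^2$ has mean
\[
T\Tr S_w^2+\frac{T(T+1)}{n^2}\sum_i\|w_i\|^4 .
\]
The sum over $i=j$ has variance $O(T^3/n^3)$. The sum over $i\ne j$ has variance $O(T^2/n)$, since $E(\bar\varepsilon_i'\bar\varepsilon_j)^4=O(T^2)$ and disjoint pairs are independent. Therefore
\[
\|\hat\Lambda\|_F^2=T\Tr S_w^2\,(1+\gamma\psi+o_p(1)),\qquad \|\hat\Lambda\|=o_p(\|\hat\Lambda\|_F).
\]
Let $\Phi$ be the standard normal cdf. By Lyapunov's central limit theorem, the critical value is $\Tr\hat\Lambda+\sqrt2\|\hat\Lambda\|_F(\Phi^{-1}(1-\alpha)+o_p(1))$. Comparison with (\ref{ivclt}) proves the next result.

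\begin{proposition}\label{p4}
Under Assumptions \ref{a1}, \ref{a3} and \ref{a4}, if $T/n\to\gamma\in[0,\infty)$, the size of the robust test based on $\mathscr T(k)$ tends to
\begin{equation}\label{ivsize}
1-\Phi\big(\sqrt{1+\gamma\psi}\;\Phi^{-1}(1-\alpha)\big).
\end{equation}
For $\alpha<1/2$, this limit equals $\alpha$ if $\gamma=0$ and is smaller than $\alpha$ otherwise.
\end{proposition}

The cause is the upward bias of the squared Frobenius norm of a sample covariance matrix, which is familiar from Bai and Saranadasa (1996).

\section{Comparison with the Monte Carlo evidence}

We run no new simulations, and evaluate our formulas in the designs of FGS. Their DGP4 has $K-k=7$, standard normal instruments and variances uniform on $[1,4]$. In the limit $\Tr S_w^2=7\times2.5^2$ and $\frac1n\sum_i\|w_i\|^4=7\times63$, so $\psi=10.08$. The table gives (\ref{ivsize}) in percent, for $\gamma=T/n$ and $\alpha=0.05$. The sizes reported in the lower panel of their Table 6 are in parentheses.

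\begin{center}
\begin{tabular}{|l|ccc|}
\hline
&$T=6$&$T=12$&$T=24$\\ \hline
$n=500$&4.08 (3.94)&3.34 (3.37)&2.26 (2.30)\\
$n=1000$&4.51 (4.49)&4.08 (4.10)&3.34 (3.36)\\
$n=5000$&4.90 (4.95)&4.80 (4.80)&4.61 (4.64)\\ \hline
\end{tabular}
\end{center}

The formula has no fitted parameter and is within $0.15$ percentage points of every entry. The underrejection that FGS observe for small $n$ is thus accounted for by the ratio $T/n$.

For $\mathscr S(k)$, variances uniform on $[1,4]$ give $\Delta\approx0.075$. The shift $2\Delta T^{5/3}/n$ is then at most about $0.06$ in their DGP1, while $\mathcal G$ has a standard deviation of about $1.8$. That design is too mildly heteroskedastic, at those sample sizes, to display the breakdown in Proposition \ref{p2}(a).

\section{Concluding remarks}

Under Gaussian errors, the fixed-$T$ tests of FGS extend to long panels, but only up to definite limits. With strong factors and bounded heterogeneous variances, the limit is $n^{3/5}$ for the eigenvalue spread and $n$ for the robust instrumental variable test. Heavy-tailed variances lower the first exponent, at least when the scale is known.

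The failures occur in Gaussian designs, so they bound any extension of the FGS results to a class of errors that contains these designs. The validity statements are proved for Gaussian errors only. We do not treat the ratio statistic or the parametric variance estimator of FGS, and we do not claim that the range $T=o(n^{9/13})$ of our correction is sharp.

\section*{References}
\begingroup\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Bai, J., and Ng, S., 2002. Determining the number of factors in approximate factor models. Econometrica, 70, 191-221.

Bai, Z., and Saranadasa, H., 1996. Effect of high dimension: by an example of a two sample problem. Statistica Sinica, 6, 311-329.

Bolthausen, E., 2014. An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model. Communications in Mathematical Physics, 325, 333-366.

Bornemann, F., 2009. Asymptotic independence of the extreme eigenvalues of GUE. arXiv:0902.3870.

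Bubeck, S., Ding, J., Eldan, R., and R\'acz, M., 2016. Testing for high-dimensional geometry in random graphs. Random Structures and Algorithms, 49, 503-532.

Chen, L., Goldstein, L., and Shao, Q.-M., 2011. Normal approximation by Stein's method. Springer.

Ch\'etelat, D., and Wells, M., 2019. The middle-scale asymptotics of Wishart matrices. Annals of Statistics, 47, 2639-2670.

Ding, X., Hu, Y., and Xie, J., 2026. Bias-corrected multiplier bootstrap inference for spectral edges of large covariance matrices. arXiv:2607.08089.

Dumitriu, I., and Edelman, A., 2002. Matrix models for beta ensembles. Journal of Mathematical Physics, 43, 5830-5847.

El Karoui, N., 2003. On the largest eigenvalue of Wishart matrices with identity covariance when $n$, $p$ and $p/n$ tend to infinity. arXiv:math/0309355.

El Karoui, N., and Purdom, E., 2019. The non-parametric bootstrap and spectral analysis in moderate and high-dimension. Proceedings of AISTATS.

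Fan, Z., and Johnstone, I., 2022. Tracy-Widom at each edge of real covariance and MANOVA estimators. Annals of Applied Probability, 32, 2967-3003.

Fortin, A.-P., Gagliardini, P., and Scaillet, O., 2022. Eigenvalue tests for the number of latent factors in short panels. arXiv:2210.16042.

Fortin, A.-P., Gagliardini, P., and Scaillet, O., 2024. Latent factor analysis in short panels. arXiv:2306.14004.

Jiang, T., and Li, D., 2015. Approximation of rectangular beta-Laguerre ensembles and large deviations. Journal of Theoretical Probability, 28, 804-847.

Johnstone, I., 2001. On the distribution of the largest eigenvalue in principal components analysis. Annals of Statistics, 29, 295-327.

Kuczy\'nski, J., and Wo\'zniakowski, H., 1992. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM Journal on Matrix Analysis and Applications, 13, 1094-1122.

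Lee, J. O., and Schnelli, K., 2016. Tracy-Widom distribution for the largest eigenvalue of real sample covariance matrices with general population. Annals of Applied Probability, 26, 3786-3839.

Onatski, A., 2009. Testing hypotheses about the number of factors in large factor models. Econometrica, 77, 1447-1479.

Onatski, A., 2010. Determining the number of factors from empirical distribution of eigenvalues. Review of Economics and Statistics, 92, 1004-1016.

Ram\'irez, J., Rider, B., and Vir\'ag, B., 2011. Beta ensembles, stochastic Airy spectrum, and a diffusion. Journal of the American Mathematical Society, 24, 919-944.

Rudelson, M., and Vershynin, R., 2013. Hanson-Wright inequality and sub-gaussian concentration. Electronic Communications in Probability, 18, no.\ 82.

Silverstein, J., and Choi, S.-I., 1995. Analysis of the limiting spectral distribution of large dimensional random matrices. Journal of Multivariate Analysis, 54, 295-309.

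Tracy, C., and Widom, H., 1996. On orthogonal and symplectic matrix ensembles. Communications in Mathematical Physics, 177, 727-754.

Trotter, H., 1984. Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szeg\H{o}. Advances in Mathematics, 54, 67-82.

Zaffaroni, P., 2019. Factor models for conditional asset pricing. Working paper.

\endgroup

\section*{Appendix: Proof of Theorem \ref{main}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

We reduce $H=H(B)$ to a tridiagonal matrix and couple it with the tridiagonal model of the GOE (Trotter (1984), Dumitriu and Edelman (2002)). Step 1 uses Gaussian conditioning as in Bolthausen (2014). The summation by parts in Step 4 follows an idea of Ram\'irez, Rider and Vir\'ag (2011). Step 5 is the Chebyshev argument of Kuczy\'nski and Wo\'zniakowski (1992). Step 6 gives the real analogue of a result of Bornemann (2009).

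Put $D=B-\kappa I_n$. Then
\[
|\kappa|\le\rho,\qquad\|D\|\le2\rho,\qquad\Tr(BDB)=0,\qquad\|BD\|_F^2=vd,\qquad0\le v\le\rho^2 .
\]
Let $L=\log d$ and $\ell=\min\{L,(\rho L)^{-1/2}\}$, so that $\ell\to\infty$. Define
\[
m=\lceil\ell Ld^{1/3}\rceil,\qquad\epsilon=\sqrt{m/d},\qquad h=\sqrt v+\epsilon.
\]
Then $h\to0$, $vh\le\rho h^2$, and $L/\sqrt d\le\epsilon$ for large $d$. Moreover,
\begin{equation}\label{rates}
\rho h^2=O(\rho v)+o(d^{-2/3}),\qquad L^2/m^2=o(d^{-2/3}).
\end{equation}

\medskip\noindent\textit{Step 1: An exact recursion.}
Start from $p_1=e_1$, the first coordinate vector of $\mathbb R^d$. Define $x_j$, unit vectors $u_j\in\mathbb R^n$ and $p_{j+1}\in\mathbb R^d$, and positive numbers $r_j$ and $\chi_j$ by
\[
x_j=G'p_j,\qquad r_ju_j=P_{j-1}Bx_j,\qquad\chi_jp_{j+1}=R_jGu_j,\qquad j\le m.
\]
Here $P_j=I_n-\sum_{l\le j}u_lu_l'$ and $R_j=I_d-\sum_{l\le j}p_lp_l'$.

This reveals $G'p_1,Gu_1,G'p_2,\dots$ in turn, each direction being determined by the earlier observations. Given $G'p_1,\dots,G'p_j$ and $Gu_1,\dots,Gu_{j-1}$, the block $R_jGP_{j-1}$ is still standard Gaussian between the ranges of the two projections. So $\chi_j^2$ is conditionally chi-square with $d-j$ degrees of freedom. In the same way, once $Gu_j$ is revealed, $P_jx_{j+1}$ is conditionally $N(0,P_j)$.

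Since $Gu_l$ lies in the span of $p_1,\dots,p_{l+1}$, we have $u_l'x_{j+1}=0$ for $l<j$ and $u_j'x_{j+1}=\chi_j$. Adding independent Gaussian coordinates, we can write
\begin{equation}\label{rec}
x_1=\xi_1,\qquad x_{j+1}=\chi_ju_j+P_j\xi_{j+1},
\end{equation}
where the $\xi_j\sim N(0,I_n)$ and the $\chi_j$ are all independent. The rank of $B$ is at least $d/\rho^2>2m$. Hence $P_{j-1}BP_{j-1}\ne0$ and $r_j>0$ almost surely, so the recursion is well defined.

The vector $Bx_j$ lies in the span of $u_1,\dots,u_j$, so $Hp_j$ lies in the span of $p_1,\dots,p_{j+1}$. Hence $J=(p_i'Hp_j)_{i,j\le m}$ is tridiagonal, with
\begin{equation}\label{entries}
J_{jj}=(x_j'Bx_j-\Tr B)/d,\qquad J_{j,j+1}=\chi_jr_j/d>0.
\end{equation}
In particular, $p_1,\dots,p_m$ span the same space as $e_1,He_1,\dots,H^{m-1}e_1$.

\medskip\noindent\textit{Step 2: Control of the recursion.}
Let $\mathcal F_j$ be generated by $\xi_1,\chi_1,\dots,\xi_j,\chi_j$. Put $B_j=P_jBP_j$, $w_0=0$ and
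\[
w_j=\chi_jP_jBu_j/\sqrt d=\chi_jP_jDu_j/\sqrt d,\qquad j\ge1.
\]
These are $\mathcal F_j$-measurable, and $E\|w_j\|^2\le\rho^2$. We claim that, w.p.a.\ 1 and uniformly in $1\le j\le m$,
\begin{equation}\label{claim}
u_j'Du_j=O(\rho h^2),\qquad\|w_j\|^2=v+O(\rho h^2).
\end{equation}

For each $j$, we use a bounded number of linear and quadratic forms in $\xi=\xi_{j+1}$ with $\mathcal F_j$-measurable coefficients. By (\ref{hw}), Gaussian tail bounds and a union bound, we may assume the following for all of them:
\begin{itemize}
\item $|a'\xi|\le CL\|a\|$ and $|\xi'A\xi-\Tr A|\le CL\|A\|_F$;
\item the projections of $\xi$ on subspaces of dimension at most $2m$ have squared norm at most $Cm$;
\item $\chi_j^2/d=1+O(\epsilon)$.
\end{itemize}

Suppose $\|w_j\|\le2h$, which holds for $j=0$. By (\ref{rec}),
\[
y:=r_{j+1}u_{j+1}/\sqrt d=z+w_j+\tilde z,\qquad z=B\xi/\sqrt d,\qquad\tilde z=(B_j-B)\xi/\sqrt d .
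\]
The matrix $B_j-B$ has rank at most $2m$ and norm at most $2\rho$, so $\|\tilde z\|=O(\rho\epsilon)$. We have $\|B^2\|_F\le\rho\sqrt d$, $\|BDB\|_F\le\rho\sqrt{vd}$ and $\|BD^2B\|_F\le2\rho^2\sqrt{vd}$. Hence
\begin{gather*}
\|z\|^2=1+O(\rho\epsilon),\qquad z'Dz=O(\rho h^2),\qquad\|Dz\|^2=v+O(\rho h^2),\\
w_j'Dz=O(\rho h^2),\qquad\|(I_n-P_j)Dz\|=O(\rho h).
\end{gather*}
Also $\|D(w_j+\tilde z)\|=O(\rho h)$ and $\tilde z'Dz=O(\rho h^2)$. Therefore
\begin{gather*}
\|y\|=1+O(h),\qquad y'Dy=O(\rho h^2),\\
\|Dy\|^2=v+O(\rho h^2),\qquad\|(I_n-P_j)Dy\|=O(\rho h).
\end{gather*}
Now use $u_{j+1}=y/\|y\|$, the bound $vh\le\rho h^2$, and
\[
\|P_{j+1}Du_{j+1}\|^2=\|Du_{j+1}\|^2-\|(I_n-P_j)Du_{j+1}\|^2-(u_{j+1}'Du_{j+1})^2 .
\]
This gives (\ref{claim}) for $j+1$, with constants that do not depend on $j$. In particular $\|w_{j+1}\|\le2h$ for large $d$, which closes the induction.

\medskip\noindent\textit{Step 3: Coupling with the GOE.}
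Let $\eta_j=(\xi_j'B\xi_j-\Tr B)/\sqrt{2d}$. Put $a_1=0$ and
\begin{align*}
a_{j+1}&=\kappa\,\frac{\chi_j^2-(d-j)}{d}+\frac{2w_j'\xi_{j+1}}{\sqrt d},&&j\ge1,\\
b_{j+1}&=\frac{2w_j'B_j\xi_{j+1}}{\sqrt d}+\frac{\|B_j\xi_{j+1}\|^2-\|B_j\|_F^2}{d},&&j\ge0.
\end{align*}
Each of the four terms is a martingale difference with variance $O(\rho^2/d)$. By Doob's inequality, the partial sums of the $a_j$ and of the $b_j$ up to $m$ are uniformly $O_p(\rho\epsilon)$.

We have $\|B_j\|_F^2=d+O(\rho^2m)$. On the event of Step 2, also $b_j=O(\rho\epsilon)$ and $\xi_{j+1}'(B_j-B)\xi_{j+1}=O(\rho m)$. From (\ref{rec})--(\ref{claim}) we obtain, for $j\ge2$,
\[
J_{jj}=\kappa+\sqrt{2/d}\,\eta_j+a_j+O(\rho h^2),\qquad r_j^2/d=1+v+b_j+O(\rho h^2).
\]
Taking the square root gives
\[
J_{j,j+1}=(1+v/2)\chi_j/\sqrt d+b_j/2+O(\rho h^2).
\]
For $j=1$ the same formulas hold with an additional error $O(\rho)$.

We now use the $L^1$ Berry-Esseen bound (Chen, Goldstein and Shao (2011), Chapter 4). If a sum of independent centered variables has unit variance, its quantile coupling with $N(0,1)$ has $L^1$ error at most $C$ times the sum of the third absolute moments. Diagonalizing $B$, we get standard normal variables $g_j$, each a function of $\eta_j$, with $E|\eta_j-g_j|\le C\rho/\sqrt d$. Hence $\sum_{j\le m}|\eta_j-g_j|/\sqrt d=O_p(\rho\epsilon^2)$.

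Let $J^0$ be the symmetric tridiagonal $m\times m$ matrix with $J^0_{jj}=\sqrt{2/d}\,g_j$ and $J^0_{j,j+1}=\chi_j/\sqrt d$. These entries are independent. By the tridiagonal model, we may realize $J^0$ as the leading block of the tridiagonalization of $Z/\sqrt d$ from $e_1$, where $Z$ is GOE($d$). Since $v\max_j|J^0_{jj}|=O_p(v\epsilon)$, we have shown that
\begin{equation}\label{couple}
J=\kappa I_m+(1+v/2)(J^0+E)+\tilde E,\qquad\|\tilde E\|=O_p(\rho h^2).
\end{equation}
Here $E$ is symmetric and tridiagonal. Apart from terms $O_p(\rho)$ in its leading $2\times2$ block, its partial sums along each diagonal are uniformly $O_p(\rho\epsilon)$.

\medskip\noindent\textit{Step 4: Stability of the extreme eigenvalues.}
For a unit vector $f\in\mathbb R^m$, put $f_0=f_{m+1}=0$ and $\D(f)=\sum_{j=0}^m(f_{j+1}-f_j)^2$. Let $A$ be symmetric and tridiagonal, with partial sums along each diagonal bounded by $\bar S$. Summation by parts and the Cauchy-Schwarz inequality give
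\begin{equation}\label{abel}
|f'Af|\le\bar S\sum_{j\le m}|f_j^2-f_{j+1}^2|+2\bar S\sum_{j<m}|f_{j+1}||f_j-f_{j+2}|\le6\bar S\sqrt{\D(f)}.
\end{equation}
The matrix with zero diagonal and unit off-diagonal entries has quadratic form $2-\D(f)$. The mean of $J^0$ differs from it by $O(\epsilon^2)$ in norm. The centered entries of $J^0$ have partial sums that are uniformly $O_p(\epsilon)$. Thus, uniformly in $f$,
\begin{equation}\label{form}
|f'J^0f-2+\D(f)|\le\D(f)/2+O_p(\epsilon^2).
\end{equation}

We deduce the following implication for symmetric $A$ and $\theta\to0$:
\begin{equation}\label{stab}
\sup_f\frac{|f'Af|}{\D(f)+\epsilon^2}=O_p(\theta)\quad\Longrightarrow\quad\delta_1(J^0+A)=\delta_1(J^0)+O_p(\theta\epsilon^2).
\end{equation}
Indeed, the unit vector proportional to $\sin(\pi j/(m+1))$ has $\D(f)=O(m^{-2})=O(\epsilon^2)$. So both largest eigenvalues are at least $2-O_p(\epsilon^2)$. By (\ref{form}), the corresponding eigenvectors have $\D(f)=O_p(\epsilon^2)$. Using each as a test vector for the other matrix proves (\ref{stab}).

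By (\ref{abel}) and $f_1^2+f_2^2\le3\D(f)$, the matrix $E$ satisfies the hypothesis of (\ref{stab}) with $\theta=\rho$. For the smallest eigenvalue, conjugate by $\diag((-1)^j)$ and change sign. This reverses the signs of the diagonal entries and keeps the off-diagonal ones, so the same argument applies. From (\ref{couple}),
\begin{equation}\label{JJ}
\delta_j(J)=\kappa+(1+v/2)\,\delta_j(J^0)+O_p(\rho h^2),\qquad j\in\{1,m\}.
\end{equation}

\medskip\noindent\textit{Step 5: From the leading block to the whole matrix.}
By (\ref{net}), $\varrho:=\spr(H)=O_p(1)$. By orthogonal invariance, the projection of $e_1$ on the top eigenspace of $H$ has squared norm at least $d^{-2}$, w.p.a.\ 1. Put $t=4L^2/m^2$. Let $\mathcal P$ be the Chebyshev polynomial of degree $m-1$ for the interval $[\delta_d(H),\delta_1(H)-t\varrho]$. It is bounded by one on that interval, and for large $d$
\[
\mathcal P(\delta_1(H))\ge\tfrac12(1+2\sqrt t)^{m-1}\ge d^3/2 .
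\]
The vector $\mathcal P(H)e_1$ lies in the span of $p_1,\dots,p_m$. Its Rayleigh quotient is at least $\delta_1(H)-t\varrho-4\varrho d^{-4}$. By (\ref{rates}),
\[
0\le\delta_1(H)-\delta_1(J)=o_p(d^{-2/3}).
\]
The same argument applies to $-H$ and to $\pm Z/\sqrt d$. With (\ref{JJ}) and (\ref{rates}), we get
\begin{equation}\label{HZ}
\delta_j(H)=\kappa+(1+v/2)\,\delta_j(Z)/\sqrt d+O_p(\rho v)+o_p(d^{-2/3}),\qquad j\in\{1,d\}.
\end{equation}

\medskip\noindent\textit{Step 6: The two edges of the GOE.}
Each of $d^{2/3}(\delta_1(Z)/\sqrt d-2)$ and $d^{2/3}(-\delta_d(Z)/\sqrt d-2)$ converges to the Tracy-Widom law of type 1 (Tracy and Widom (1996)). It remains to prove that they are asymptotically independent.

With $\nu=d-j$, we have
\[
\chi_j-\sqrt\nu=\frac{\chi_j^2-\nu}{2\sqrt\nu}-\frac{(\chi_j-\sqrt\nu)^2}{2\sqrt\nu}.
\]
The $L^1$ Berry-Esseen bound thus gives standard normal variables $\tilde g_j$, each a function of $\chi_j$, such that $\iota_j=\chi_j-\sqrt\nu-\tilde g_j/\sqrt2$ satisfies $E|\iota_j|\le Cd^{-1/2}$. The fourth moment of $\iota_j$ is bounded, so H\"older's inequality gives $E\iota_j^2\le Cd^{-1/3}$.

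Let $J^\pm$ be the tridiagonal matrices with diagonal entries $\sqrt{2/d}\,(\tilde g_j\pm g_j)$ and off-diagonal entries $\sqrt{1-j/d}$. They are independent, because the Gaussian sequences $\tilde g_j+g_j$ and $\tilde g_j-g_j$ are. We have
\[
f'(J^0-J^+)f=\sqrt{\frac2d}\sum_j\tilde g_jf_j(f_{j+1}-f_j)+\frac2{\sqrt d}\sum_j\iota_jf_jf_{j+1}.
\]
The first term is at most $O_p(\sqrt{L/d})\sqrt{\D(f)}$ in absolute value, and $\sqrt{L/d}\le d^{-1/6}\epsilon$. By (\ref{abel}), applied to the centered $\iota_j$, the second is at most $O_p(d^{-1/6}\epsilon)\sqrt{\D(f)}+O(1/d)$. So (\ref{stab}) applies with $\theta=d^{-1/6}$ and gives $\delta_1(J^0)=\delta_1(J^+)+o_p(d^{-2/3})$. After reversing the signs of the diagonal, the same argument gives $-\delta_m(J^0)=\delta_1(J^-)+o_p(d^{-2/3})$.

By Step 5, the two edges of $Z$ are asymptotically independent. This proves (\ref{goe}) and, together with (\ref{HZ}), the theorem. \qed

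\end{document}
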